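# Decoding stochastic expansions: A critical intensity for Lévy adaptive regression kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lévy adaptive regression kernel (LARK) prior builds a random function from a Poisson cloud of elements of a continuous, overcomplete dictionary. This article asks whether the function determines the cloud. For the Gaussian Gabor dictionary with uniform phases, we show that it does whenever the mean number of terms per unit of time–frequency area is at most $1/2$, the critical value included. Above $1/2$, for coefficients with a lower semicontinuous density, recovery fails completely: given the entire noiseless function, the posterior distribution of the terms in any bounded region is equivalent to their prior. The law of the function changes at the same point. Up to $1/2$ it is singular to its translate by a dictionary element, while above $1/2$ it is quasi-invariant under a dense space of translations, although it has no Gaussian component. We find the same two phases in stochastic Cauchy wavelet expansions, and locate the transition to within an additive constant.

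## 1. Introduction

Priors for unknown functions are often built from latent objects that one hopes to interpret. In the LARK models of Wolpert, Clyde and Tu (2011), the function is

$$f(x)=\int_\Omega\phi(x,\omega)\,\mathcal L(d\omega)=\sum_j\phi(x,\omega_j)\beta_j, \tag{1}$$

where the pairs $(\beta_j,\omega_j)$ form a Poisson process with Lévy measure $\nu(d\beta\,d\omega)$. The class contains the stochastic wavelet expansions of Abramovich, Sapatinas and Silverman (2000) and continuous versions of Gabor regression [Wolfe, Godsill and Ng (2004)].

The dictionary $\{\phi(\cdot,\omega)\}$ is overcomplete, so $f$ has many expansions. Wolpert, Clyde and Tu welcome this freedom, yet they also read the fitted support points as possible physical sources. The two views are compatible if the prior ignores every expansion of $f$ but one. We therefore ask: *when does a LARK function almost surely determine the Lévy random field that generated it?*

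A parameter count suggests an answer for Gabor dictionaries. A unit of time–frequency area carries one complex coordinate of $f$, while each term has two, a position and an amplitude. This points to the density $1/2$, which is known to govern worst-case stable identification of uniformly separated configurations [Vlačić, Aubel and Bölcskei (2021)]. That theory does not decide our question in either direction. A Poisson process of any intensity is unseparated and has infinite upper Beurling density, and the existence of bad configurations says nothing about typical ones.

In this article we prove that $1/2$ is the exact almost sure threshold, and we describe what happens at it and on both sides. Section 2 introduces the Gabor and wavelet models and states the results. Section 3 proves that sparse expansions can be decoded. Section 4 shows that a dense expansion can absorb a translation by moving all of its distant terms slightly. Related work is reviewed in Section 5 and open cases in Section 6. Estimates for random products are in the Appendix.

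## 2. Stochastic expansions and their moments

Our Lévy measures are even in $\beta$ and do not charge $\beta=0$. We identify $\mathcal L$ with its set of pairs $(\beta_j,\omega_j)$. In both models the terms of (1) have square-summable norms in a Hilbert space $\mathcal H$. Their signs are independent, so the series, arranged by decreasing norm, converges almost surely. Each $\omega$ includes a phase $\theta\in[0,\pi)$. Planar integrals are with respect to area, and $C$ denotes positive constants that may change from line to line.

For a Poisson process $\mathcal N$ with mean $\nu$ we use the Mecke equation and the Poincaré inequality [Last and Penrose (2018), Theorems 4.1 and 18.7]:

$$\mathsf E\sum_{x\in\mathcal N}F(x,\mathcal N\setminus x)=\int\mathsf EF(x,\mathcal N)\,\nu(dx),\qquad \mathsf{Var}\,F(\mathcal N)\le\int\mathsf E[F(\mathcal N\cup x)-F(\mathcal N)]^2\nu(dx).$$

The first holds for nonnegative or integrable $F$, and the second for square-integrable $F$.

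### 2.1. Gabor expansions

Let $\mathcal H$ be complex $L_2(\mathbb R)$. For $a=\chi+i\xi\in\mathbb C$ and $\omega=(a,\theta)$, set

$$g_a(x)=2^{1/4}e^{2\pi i\xi(x-\chi/2)}e^{-\pi(x-\chi)^2},\qquad \phi(x,\omega)=e^{i\theta}v(a)g_a(x),$$

and let $\nu=\nu_\beta(d\beta)\,da\,d\theta/\pi$. The real and imaginary parts of $f$ are LARK functions driven by the same field. The *intensity* is $\rho=\nu_\beta(\mathbb R)\in(0,\infty]$.

The envelope $v>0$ is any function with $\log v$ Lipschitz and

$$\iint\bigl(1\wedge\beta^2v(a)^2\bigr)\,\nu_\beta(d\beta)\,da<\infty .$$

For symmetric Gamma and Stable fields, $v(a)=e^{-|a|}$ will do. Since $v(a)\ge v(0)e^{-C|a|}$, the condition implies

$$\int_{|\beta|>1}\log^2|\beta|\,\nu_\beta(d\beta)<\infty. \tag{2}$$

### 2.2. Wavelet expansions

Let $\mathcal H$ consist of the real, mean-zero functions in $L_2(\mathbb T)$, where $\mathbb T=\mathbb R/\mathbb Z$. Let $\psi(x)=(1-ix)^{-\alpha-1}$ be the Cauchy wavelet of order $\alpha\ge1$. For $\omega=(\lambda,\chi,\theta)$ with $\lambda\ge1$ and $\chi\in\mathbb T$, set

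$$\phi(x,\omega)=\lambda^{1/2}\sum_{k\in\mathbb Z}\operatorname{Re}\bigl\{e^{i\theta}\psi(\lambda(x+k-\chi))\bigr\},\qquad 
\nu=\frac{\tau}{\sqrt{2\pi}}\lambda^{\delta/2-\zeta}e^{-\beta^2\lambda^\delta/2}\,d\beta\,d\lambda\,d\chi\,\frac{d\theta}{\pi}.$$

Apart from the phase and the rate $\tau>0$, this is the Lévy measure in Theorem 4 of Wolpert, Clyde and Tu (2011). We assume $\delta\ge0$ and $\delta+\zeta>1$, so that $f\in\mathcal H$, and write

$$\sigma=\alpha+(\delta-1)/2>0 .$$

### 2.3. Moments

In both models $f$ is equivalent to a sequence of complex moments.

For the Gabor model, let $e_n$ be the Hermite functions and put $m_n(h)=(n!/\pi^n)^{1/2}\langle h,e_n\rangle$. The Bargmann transform gives $m_n(g_a)=e^{-\pi|a|^2/2}a^n$ [Gröchenig (2001), Section 3.4]. Define

$$u=\beta e^{i\theta},\qquad w(a)=v(a)e^{-\pi|a|^2/2},\qquad R_*=\infty.$$

For the wavelet model put $a=e^{-2\pi/\lambda-2\pi i\chi}$. The Fourier transform of $\psi$ is a multiple of $t^\alpha e^{-2\pi t}\mathbf 1_{\{t>0\}}$. Hence for $n\ge1$ the $n$th Fourier coefficient of $\phi(\cdot,\omega)$ is $C_\alpha n^\alpha e^{i\theta}\lambda^{-\alpha-1/2}a^n$. Put $m_n(h)=\hat h(n+1)/\{C_\alpha(n+1)^\alpha\}$, and define

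$$u=\beta\lambda^{\delta/2}e^{i\theta}a/|a|,\qquad w(a)=|a|\lambda^{-\sigma-1},\qquad R_*=1.$$

In either case the sequence $m(h)=(m_n(h))_{n\ge0}$ determines $h\in\mathcal H$, and

$$m_n(f)=\sum_jc_ja_j^n,\qquad c_j=u_jw(a_j).$$

The pairs $(a_j,u_j)$ determine $\mathcal L$. They form a Poisson process whose mean is a product measure, rotation invariant in $u$. The real multiples of dictionary elements are the functions $h_{c,a}$ with moments $ca^n$, $c\in\mathbb C$.

Set

$$\|h\|_s=\sum_n|m_n(h)|s^{-n},\qquad \mathcal H_0=\{h\in\mathcal H:\|h\|_s<\infty\text{ for some }s<R_*\}.$$

The space $\mathcal H_0$ is dense and contains the dictionary. For wavelets it consists of all real-analytic functions in $\mathcal H$.

### 2.4. The two phases

A *window* is a Borel set $D\subset\Omega$ on which $\sup|a|<R_*$, that is, a region of bounded time and frequency, or of bounded $\lambda$. Write $\mathcal L_D$ for the restriction of $\mathcal L$ to $D$ and $f_D$ for its contribution to (1). Two laws are *equivalent* if they have the same null sets.

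Call the model *decodable* if

* $\mathcal L$ is almost surely a measurable function of $f$, and
* the laws of $f$ and $f+h$ are singular whenever $h\ne0$ is a finite linear combination of dictionary elements.

Call it *opaque* if

* for every window $D$, the conditional law of $\mathcal L_D$ given $f$ is almost surely equivalent to its prior law, and
* the laws of $f$ and $f+h$ are equivalent for every $h\in\mathcal H_0$.

**Theorem 1.** *(a) The Gabor model is decodable if $\rho\le1/2$.*

*(b) It is opaque if $1/2<\rho\le\infty$ and $\nu_\beta$ has a lower semicontinuous density on $\mathbb R\setminus\{0\}$.*

**Theorem 2.** *(a) The wavelet model is decodable if $\zeta>0$, or if $\zeta=0$ and $4\pi\tau<\sigma$.*

*(b) It is opaque if $\zeta<0$, or if $\zeta=0$ and $4\pi\tau>\sigma+3/2$.*

Thus every symmetric Gamma or Stable Gabor model is opaque. Their $\varepsilon$-truncations are also covered. In the parametrization of Wolpert, Clyde and Tu [(2011), Section 5.1], the truncated Cauchy field has $\rho=2\gamma/(\pi\varepsilon)$, so it is decodable exactly when $\varepsilon\ge4\gamma/\pi$. For smaller $\varepsilon$, the noiseless function cannot settle whether a given bounded region of positive area contains any term at all.

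**Corollary 1.** *Under the conditions of part (b) of either theorem, replace $\mathcal L_D$ by zero, by an independent symmetric Lévy field with $\iint_{\mathbb R\times D}(1\wedge\beta^2)\,d\nu<\infty$, or by an independent centered Gaussian random measure with finite control measure on the window $D$. The new law of $f$ is equivalent to the old one.*

## 3. Decoding sparse expansions

### 3.1. Expansions of zero

A nontrivial expansion of zero must have many terms.

**Lemma 1.** *Let $\{a_j\}$ be distinct points with no accumulation point in the disc $|z|<R_*$ that contains them. Suppose the $c_j$ are not all zero, and that $\sum_jc_ja_j^n$ converges absolutely to $0$ for every $n\ge0$. Then there is a $K<\infty$ such that, for all $n\ge0$ and $1/2\le r<R_*$,*

$$\sum_{a_j\neq0}\log_+\frac r{|a_j|}\ \ge\ -\log\sum_j|c_j|\Bigl(\frac{|a_j|}r\Bigr)^n-K .$$

*Proof.* The function $S(z)=\sum_jc_j/(z-a_j)$ is meromorphic and not identically zero. Since $(z^n-a^n)/(z-a)$ is a polynomial in $a$,

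$$z^nS(z)=\sum_j\frac{c_ja_j^n}{z-a_j}=\frac1z\sum_{|a_j|<r}\frac{c_ja_j^n}{1-a_j/z}-\sum_{|a_j|>r}\frac{c_ja_j^{n-1}}{1-z/a_j}.$$

Here we assume that no $|a_j|$ equals $r$, which suffices by continuity.

If $F$ is analytic in a disc with positive real part, then $|F|^{1/2}\le\sqrt2\operatorname{Re}F^{1/2}$. The circular means of $|F|^{1/2}$ are therefore at most $\sqrt2|F(0)|^{1/2}$. Split the numerators in each of the last two sums into the positive and negative parts of their real and imaginary parts. Applying this bound in the variable $1/z$ or $z$, and using the concavity of the logarithm, gives

$$\frac1{2\pi}\int_0^{2\pi}\log|S(re^{it})|\,dt\le\log\Bigl(Cr^{-n-1}\sum_j|c_j||a_j|^n\Bigr).$$

By Jensen's formula the left side is at least $k\log r-\sum_{a_j\ne0}\log_+(r/|a_j|)-K$, where $k\ge-1$ is the order of $S$ at the origin. Since $(k+1)\log r$ is bounded below, the lemma follows. ∎

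### 3.2. Coupled expansions

Let $\mu=\sum_jc_j\delta_{a_j}$. The $a_j$ are almost surely distinct, so $\mu$ determines $\mathcal L$.

**Proposition 1.** *Assume the conditions of Theorem 1(a) or 2(a). Let $\mathcal L,\mathcal L'$ be two copies of the field, with arbitrary dependence. Let $h=\sum_ih_{d_i,b_i}$ be a nonrandom finite sum, and let $\mu_0=\sum_id_i\delta_{b_i}$. Then the event*

$$E=\{f=f'+h,\ \mu\ne\mu'+\mu_0\}$$

*has probability zero.*

This implies part (a) of both theorems. First take $h=0$ and $\mu_0=0$, with the copies conditionally independent given a common value of $f$. They then agree almost surely, so the conditional law of $\mathcal L$ is degenerate.

Next let $h\ne0$. If the laws of $f$ and $f+h$ were not singular, a maximal coupling would give $f=f'+h$ with positive probability. But $\mu=\mu'+\mu_0$ has probability zero, because neither $\mu$ nor $\mu'$ charges a fixed point. This contradicts the proposition.

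*Proof of Proposition 1, except at $\rho=1/2$.* Put $N_r=\sum_j\log_+(r/|a_j|)$. On $E$, apply Lemma 1 to $\mu-\mu'-\mu_0$.

For wavelets take $r=e^{-1/n}$. Then

$$\mathsf E\sum_j|c_j|(|a_j|/r)^n\le C\int_1^\infty\lambda^{-\sigma-1}e^{-2\pi n/\lambda}d\lambda\le Cn^{-\sigma},$$

so $N_r+N_r'\ge\sigma\log n-O_P(1)$ on $E$. On the other hand, $N_r=\sum_j(2\pi/\lambda_j-1/n)_+$ has bounded variance. Its mean is $O(1)$ if $\zeta>0$, and $2\pi\tau\log n+O(1)$ if $\zeta=0$. Hence $\mathsf P(E)=0$.

For the Gabor model let $r\to\infty$ through the values $\sqrt{n/\pi}$. Almost surely, for some finite $K$, we have $|c_j|\le Ke^{-\pi|a_j|^2/2}$, and at most $K(1+t)^2$ points lie in $|a|\le t$. The inequality $\log y\le y-1$ gives

$$(t/r)^ne^{-\pi t^2/2}\le e^{-\pi r^2/2}e^{-\pi(t-r)^2/2}.$$

So the sum on the right in Lemma 1 is $O(r^2e^{-\pi r^2/2})$.

Let $X_r=N_r-\rho\pi r^2/2$. This variable is centered, and its higher cumulants are constant multiples of $r^2$. In particular $X_r/r$ is bounded in $L_4$. On $E$, for a finite random $K$ and all large $r$,

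$$X_r+X_r'\ge(\tfrac12-\rho)\pi r^2-K\log r. \tag{3}$$

If $\rho<1/2$, this forces $\mathsf P(E)=0$. ∎

### 3.3. The critical intensity

At $\rho=1/2$, inequality (3) forces the fluctuations of the two clouds to cancel. We exclude this by finding a statistic of $f$ that is negatively correlated with both.

*Proof of Proposition 1 at $\rho=1/2$.* Let

$$\Gamma(z)=\frac{\operatorname{Re}\langle f,g_z\rangle}{v(z)}=\sum_j\operatorname{Re}\{u_jk(z,a_j)\},\qquad k(z,a)=\frac{v(a)}{v(z)}\langle g_a,g_z\rangle .$$

Since $|\langle g_a,g_z\rangle|=e^{-\pi|z-a|^2/2}$ and $\log v$ is Lipschitz, $|k(z,a)|\le Ce^{-|z-a|^2}$ everywhere, and $|k(z,a)|\ge1/C$ for $|z-a|\le1$. Write $\nu_u(du)\,da$ for the mean measure of the pairs $(a_j,u_j)$. By symmetry, $\mathsf Ee^{i\Gamma(z)}$ is the real number

$$\vartheta(z)=\exp\Bigl\{-\iint\bigl[1-\cos\operatorname{Re}\{uk(z,a)\}\bigr]\nu_u(du)\,da\Bigr\}.$$

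Define the centered, $f$-measurable statistic

$$Y_r=\int_{|z|<r}\{\cos\Gamma(z)-\vartheta(z)\}\,dz .$$

Inserting a point $(a,u)$ changes $\cos\Gamma(z)$ by at most $2\wedge C|u|e^{-|z-a|^2}$. The integral of this bound in either $z$ or $a$ is at most $C\log(2+|u|)$. With (2) and the Poincaré inequality, this gives

$$\vartheta\ge1/C,\qquad \mathsf EY_r^2\le Cr^2,\qquad |Y_r-Y_r'|\le C\ \text{ on }E,$$

where the last constant depends on $h$.

By the Mecke equation,

$$\mathsf E[X_rY_r]=-\int_{|z|<r}\vartheta(z)\iint\log_+\frac r{|a|}\,\bigl[1-\cos\operatorname{Re}\{uk(z,a)\}\bigr]\nu_u(du)\,da\,dz .$$

The integrand is nonnegative. By rotation invariance, the $u$-integral of the bracket is a continuous, strictly positive function of $|k(z,a)|>0$. Restricting to $|z|<r/4$ and $|a-z|<1$, we obtain

$$\mathsf E[X_rY_r]\le-r^2/C\qquad(r>4). \tag{4}$$

We next claim that for every bounded function $q$ of $\mathcal L$,

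$$\mathsf E[qX_r]=o(r),\qquad \mathsf E[qX_rY_r]=\mathsf E[q]\,\mathsf E[X_rY_r]+o(r^2). \tag{5}$$

Suppose first that $q$ depends only on the points in a fixed disc. Deleting those points changes $X_r$ by $O(\log r)$ and $Y_r$ by $O(1)$ in $L_2$, and makes the pair independent of $q$. This proves (5) for such $q$. These functions are dense in $L_4$, while $X_r/r$ and $X_rY_r/r^2$ are bounded in $L_{4/3}$, so (5) holds in general.

Apply (5) to each copy, with $q=\mathsf P(E\mid\mathcal L)$ and $q=\mathsf P(E\mid\mathcal L')$. The variable $U_r=\mathbf 1_E(X_r+X_r')/r$ then has mean tending to zero. Its negative part tends to zero almost surely by (3), and it is bounded in $L_4$. Therefore $U_r\to0$ in $L_1$, and hence in $L_2$. It follows that

$$o(r^2)=\mathsf E[\mathbf 1_E(X_r+X'_r)Y_r]=\mathsf E[\mathbf 1_EX_rY_r]+\mathsf E[\mathbf 1_EX_r'Y_r']+O(r)=2\mathsf P(E)\,\mathsf E[X_rY_r]+o(r^2).$$

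By (4), $\mathsf P(E)=0$. ∎

## 4. Translating dense expansions

### 4.1. A quadrature lemma

We first show that $N$ terms can absorb a small change in $2N$ generalized moments, with constants free of $N$.

Fix $0<s<s'<R$. A *configuration* $\mathbf x=\{(a_k,c_k)\}_{k\le N}$ has distinct nodes $a_k$ and nonzero weights $c_k$. Write $\mathbf x(F)=\sum_kc_kF(a_k)$. Let $\Phi$ be analytic and free of zeros on $|z|\le R$, and let

$$V=\{\Phi^2P:\ P\text{ a polynomial of degree}<2N\}.$$

The map $\Psi(\mathbf x)=(\mathbf x(\Phi^2z^n))_{n<2N}$ is injective on unordered configurations of size $N$, by the Vandermonde determinant. By the confluent Vandermonde formula, its complex Jacobian is, up to sign,

$$J(\mathbf x)=\prod_kc_k\Phi(a_k)^4\prod_{j<k}(a_j-a_k)^4 .$$

Let $G$ be a nonzero constant multiple of $\Phi(z)\prod_k(z-a_k)$, and put $G_k=G/(z-a_k)$. Call radii $r_k\in(0,1]$ *admissible* if the discs $D_k=\{|z-a_k|\le r_k\}$ lie in $\{s'\le|z|<R\}$ and

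$$|a_j-a_k|\ge4r_k\quad(j\ne k),\qquad |G_k'/G_k|\le1/r_k\ \text{ on }D_k .$$

Define

$$B=\max_{|z|\le s}|G|^2,\qquad \eta_k=\frac{B}{r_k|c_k||G'(a_k)|^2},\qquad \mathcal E_n=\frac{BR^{n+1}}{(R-s)\min_{|z|=R}|G|^2}.$$

Given $h$ with $\|h\|_s<\infty$, let $\ell(F)=\sum_nm_n(h)F^{(n)}(0)/n!$. Cauchy's estimates give $|\ell(F)|\le\|h\|_s\max_{|z|\le s}|F|$.

**Lemma 2.** *There is a $C$, depending only on $s$ and $s'$, with the following property. If the radii are admissible and $\|h\|_s\sum_k\eta_k\le1/C$, then there is a configuration $\tilde{\mathbf x}$, with $\tilde a_k$ interior to $D_k$, such that*

1. *$\tilde{\mathbf x}(F)=\mathbf x(F)+\ell(F)$ for all $F\in V$;*
2. *$|\tilde a_k-a_k|/r_k+|\tilde c_k/c_k-1|\le C\|h\|_s\eta_k$ for each $k$;*
3. *$|J(\tilde{\mathbf x})/J(\mathbf x)|\le\exp(C\|h\|_s\sum_k\eta_k)$;*
4. *$|\tilde{\mathbf x}(z^n)-\mathbf x(z^n)-m_n(h)|\le4\|h\|_s\mathcal E_n$ for all $n\ge0$.*

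*Proof.* *Nodes.* Put $Q(z)=\sum_jq_j/(z-a_j)$, where the $q_j$ are to solve the linear system

$$c_kG'(a_k)^2q_k+\ell\bigl(GG_k(1+Q)\bigr)=0,\qquad k\le N. \tag{6}$$

With $d=s'-s$, we have $|GG_k|\le B/d$ and $|Q|\le\sum|q_j|/d$ on $|z|\le s$. So (6) is a fixed-point equation for an affine map of $\ell_1$ with Lipschitz constant at most $d^{-2}\|h\|_s\sum\eta_k$. When $\|h\|_s\sum\eta_k$ is small, it has a solution with $|1+Q|\le2$ on $|z|\le s$, and then

$$|q_k|\le2d^{-1}\|h\|_s\eta_kr_k,\qquad t:=\sum_k|q_k|/r_k\le1/4 .$$

On $D_k$ the terms of $Q$ with $j\neq k$ sum to at most $t/3$ in modulus. By Rouché's theorem, $(z-a_k)(1+Q)$ has a zero $\tilde a_k$ with $|\tilde a_k-a_k|\le2|q_k|$. (If $q_k=0$, take $\tilde a_k=a_k$.) Thus $\tilde G=G(1+Q)$ is obtained from $G$ by replacing each factor $z-a_k$ with $z-\tilde a_k$.

*Weights.* Equation (6) says that $\mathbf x+\ell$ annihilates each $\tilde GG_k$. These $N$ functions span the elements of $V$ that vanish at all the $\tilde a_k$. Hence on $V$ the functional $\mathbf x+\ell$ is a linear combination of evaluations at the $\tilde a_k$. This defines the $\tilde c_k$ and proves assertion 1.

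Let $G_k^I$ be obtained from $G_k$ by moving only the zeros $a_j$ with $j\in I$ to $\tilde a_j$. Points of $D_j$ and $D_k$ are at least $2\max(r_j,r_k)$ apart. On $D_k$, the logarithmic derivatives of $G_k^I$ and $G_k$ therefore differ by at most $\sum_j2|q_j|/(4r_jr_k)\le1/r_k$. So for every $I$,

$$\bigl|\log\{G^I_k(\tilde a_k)/G^I_k(a_k)\}\bigr|\le4|q_k|/r_k. \tag{7}$$

Apply assertion 1 to $F=G_k\tilde G_k$, where $\tilde G_k=\tilde G/(z-\tilde a_k)$. It gives

$$\tilde c_kF(\tilde a_k)=c_kF(a_k)+\ell(F).$$

Here $|\ell(F)|\le2B\|h\|_s/d^2$, while

$$|F(a_k)|=|G'(a_k)|^2\prod_{j\ne k}\Bigl|1+\frac{a_j-\tilde a_j}{a_k-a_j}\Bigr|\ge\tfrac12|G'(a_k)|^2 .$$

The ratio $F(\tilde a_k)/F(a_k)$ is controlled by (7), and assertion 2 follows.

*Jacobian.* Move the nodes one at a time. Each move multiplies $J$ by the fourth power of a ratio of the form appearing in (7). Together with assertion 2 for the weights, this proves assertion 3.

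*Ordinary moments.* For $|z|<R$ let

$$H(z)=\frac{G(z)\tilde G(z)}{2\pi i}\oint_{|b|=R}\frac{b^n\,db}{G(b)\tilde G(b)(b-z)} .$$

Hermite's interpolation formula, applied to $z^n/\Phi^2$, shows that $z^n-H\in V$. Since $H$ vanishes at every $a_k$ and $\tilde a_k$, the error in assertion 4 equals $|\ell(H)|$. The bound follows from $|\tilde G|\le2|G|$ on $|z|\le s$ and $|\tilde G|\ge|G|/2$ on $|z|=R$. ∎

### 4.2. Continuity under translation

**Proposition 2.** *Assume the conditions of Theorem 1(b) or 2(b). For every window $D$ and every $s<R_*$, the total variation distance between the laws of $f_{D^c}+h$ and $f_{D^c}$ tends to zero as $\|h\|_s\to0$.*

We begin with a reduction. Choose $s'\in(s,R_*)$ beyond the window and close enough to $R_*$. On $|a|>s'$, the mean measure of the pairs $(a_j,u_j)$ dominates a measure $\Lambda(a)p(u)\,da\,du$, where $p$ is a radial Lipschitz probability density with compact support in $\mathbb C\setminus\{0\}$, and

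$$\Lambda\equiv\rho_1\in(\tfrac12,\infty)\quad\text{(Gabor)},\qquad \Lambda(a)=\frac{\kappa}{\pi(1-|a|^2)^2},\ \ \kappa>\sigma+\tfrac32\quad\text{(wavelets)}.$$

Indeed, a lower semicontinuous density is an increasing limit of compactly supported Lipschitz functions, and for wavelets

$$d\lambda\,d\chi=\frac{da}{|a|^2\log^2|a|}\ge\frac{4\,da}{(1-|a|^2)^2}.$$

Adding an independent summand cannot increase total variation distance. It therefore suffices to treat the expansion $f_1$ generated by this smaller process. Let $A$ be its set of nodes, and let $A_T=A\cap\{|a|<T\}$.

Partition $\{s'<|a|<R_*\}$ into polar rectangles, called *cells*. Fix a point in each cell, and let $\hat a$ be the chosen point of the cell containing $a$. The cells and the function $G$ are as follows.

* *Gabor.* Let $s'\ge2$ and $T$ be integers. The ring $n\le|a|<n+1$ is cut into cells with sides comparable to $1/n$. Take $R=3T$ and
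$$G(z)=\prod_{a\in A_T}(1-z/a)e^{z/\hat a}.$$
* *Wavelets.* Fix $\iota>0$ with $\kappa-\sigma-\iota>3/2$. Let $s'$ and $T$ have the form $1-2^{-n}$. The ring $2^{-n-1}<1-|a|\le2^{-n}$ is cut into cells with sides comparable to $2^{-n(1+\iota)}$ and diameter at most $2^{-n-4}$. Take $R=1$ and
$$G(z)=\prod_{a\in A_T}\frac{1-z/a}{1-\overline{\hat a}z}.$$

The purpose of the rounding is that $\Phi$, normalized by $\Phi(0)=1$, depends only on the number of nodes in each cell. Let $r_k$ be the largest admissible radius for which $D_k$ lies in the closed cell of $a_k$. The next lemma, proved in the Appendix, is where the lower bounds on $\rho_1$ and $\kappa$ are used.

**Lemma 3.** *As $T\uparrow R_*$, the sum $\Xi_T=\sum_{a_k\in A_T}\eta_k/p(u_k)$ is bounded in probability, and $\mathcal E_n\to0$ in probability for each $n$.*

*Proof of Proposition 2.* Let $\mathbf x$ be the random configuration with nodes $A_T$. Fix $M$, and let $\|h\|_s$ be small enough that Lemma 2 applies on $\mathcal G=\{\Xi_T\le M\}$. This is possible uniformly in $T$, because $p$ is bounded.

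The map $\mathbf x\mapsto\tilde{\mathbf x}$ keeps each node in its cell, so it preserves $N$ and $\Phi$. For given cell counts it is a restriction of $\Psi^{-1}(\Psi+\text{constant})$. It is therefore injective on $\mathcal G$, with real Jacobian $|J(\mathbf x)/J(\tilde{\mathbf x})|^2$.

For given $N$, the density of $\mathbf x$ is proportional to

$$\prod_k\Lambda(a_k)\,w(a_k)^{-2}\,p\bigl(c_k/w(a_k)\bigr).$$

By the choice of cell sizes, $\log\Lambda$ and $\log w$ have Lipschitz constants at most $C/r_k$ on $D_k$. Lemma 2 then gives $|\tilde u_k-u_k|\le C\|h\|_s\eta_k$. Since $p$ is Lipschitz and bounded, the $k$th factor is multiplied by at least $1-C\|h\|_s\eta_k/p(u_k)$. The product of the density ratio and the Jacobian is thus at least $1-CM\|h\|_s$. By a change of variables, for every measurable $F\ge0$,

$$(1-CM\|h\|_s)\,\mathsf E[F(\tilde{\mathbf x})\mathbf 1_{\mathcal G}]\le\mathsf EF(\mathbf x). \tag{8}$$

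Let $0\le\varphi\le1$ be a uniformly continuous function of finitely many moments. Apply (8) to $F(\mathbf x)=\mathsf E[\varphi(m(f_1))\mid\mathbf x]$, computed by integrating out the independent terms with $|a|\ge T$. By Lemmas 2 and 3, on $\mathcal G$ each moment of $\tilde{\mathbf x}$ equals that of $\mathbf x$ plus $m_n(h)+o_P(1)$. Letting $T\uparrow R_*$ gives

$$\mathsf E\varphi(m(f_1+h))\le\mathsf E\varphi(m(f_1))+CM\|h\|_s+\limsup_T\mathsf P(\Xi_T>M).$$

Such functions $\varphi$ determine total variation distance. Let $\|h\|_s\to0$, and then $M\to\infty$. ∎

### 4.3. From continuity to equivalence

*Proof of Theorems 1(b) and 2(b) and Corollary 1.* Fix a window $D$, possibly empty, on which $|a|\le s_0$, where $1/2\le s_0<R_*$. Let $P$ be the law of $f_{D^c}$. Let $\mathcal A$ be the set of $h\in\mathcal H_0$ for which the law of $f_{D^c}+h$ is absolutely continuous with respect to $P$. This set is closed under addition. By Proposition 2 it is also closed under convergence in any norm $\|\cdot\|_s$ with $s<R_*$.

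Let $Z$ be a $P$-null set. The Mecke equation, applied to the number of points of the process multiplied by $\mathbf 1_Z(f_{D^c})$, shows that

$$\mathsf P(f_{D^c}+h_{uw(a),a}\in Z)=0$$

for almost every $(a,u)$ with $|a|>s_0$, relative to the mean measure. By Proposition 2 the left side is continuous in $(a,u)$, so it vanishes on the whole support of that measure in $|a|>s_0$. Thus $h_{uw(a),a}\in\mathcal A$ for all $s_0<|a|<R_*$ and all $u$ on some circle about the origin. Every complex number is a finite sum of points of that circle. Hence $h_{c,a}\in\mathcal A$ for all such $a$ and all $c\in\mathbb C$.

Now let $h\in\mathcal H_0$, and choose $s_0<s_1<s<R_*$ with $\|h\|_{s_1}<\infty$. With $S(a)=\sum_km_k(h)a^{-k-1}$,

$$m_n(h)=\frac1{2\pi i}\oint_{|a|=s_1}S(a)a^n\,da .$$

The Riemann sums of this contour integral are the moments of finite sums of elements $h_{c,a}$, and they converge in $\|\cdot\|_s$. So $h\in\mathcal A$. The same holds for $-h$, and therefore $f_{D^c}+h$ has a law equivalent to $P$. Taking $D=\varnothing$ gives the second property of opacity.

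Finally, $f_D\in\mathcal H_0$ almost surely. Indeed, given everything except the signs of the $\beta_j$, the second moment of $m_n(f_D)$ is at most $s_0^{2n}\sum_{\omega_j\in D}|c_j|^2$. Given $\mathcal L_D$, the law of $f=f_{D^c}+f_D$ is therefore equivalent to $P$. So the joint law of $(\mathcal L_D,f)$ is equivalent to the product of its marginals, which is the first property of opacity.

The same second-moment bound shows that each replacement in Corollary 1 contributes an element of $\mathcal H_0$. The resulting law is again equivalent to $P$. ∎

## 5. Relation to other work

### 5.1. Density theorems

The closest results are those of Aubel and Bölcskei (2015) and Vlačić, Aubel and Bölcskei (2021), on identifying a discrete set of time–frequency shifts from its action on a Gaussian. The latter authors show that a uniformly separated class is stably identifiable when its upper Beurling class density is below $1/2$. They also show that this is necessary for closed, shift-invariant classes.

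Theorem 1(a) needs no separation and includes equality, although it asserts no stability. Theorem 1(b) replaces the failure of a uniform inequality by nonuniqueness at almost every configuration. This does not follow a general rule: in other sparse recovery problems, passing from all signals to almost all signals doubles the threshold [Wu and Verdú (2010), Heckel and Bölcskei (2013)].

Completeness of random systems of Gaussian atoms is studied by Chistyakov, Lyubarskii and Pastur (2001) and by Hou and Yang (2026). That is a linear problem, in which the positions are known. Nguyen and Nguyen (2026) treat a different dictionary, the location–scale Gaussians, and ask when all mixing measures on a prescribed compact set are identifiable.

### 5.2. Moment problems and translations

Lemma 1 is an elementary member of the family of uniqueness theorems for Wolff–Denjoy series [see Sibilev (1995)]. The bound on circular means in its proof is Smirnov's. Lemma 2 is a perturbative form of Gaussian quadrature, or Prony's method; for the Jacobian see Batenkov and Yomdin (2013). The quantities $1/\{c_kG'(a_k)^2\}$ are borrowed from Hamburger's work on indeterminate moment problems on the line [see Borichev and Sodin (1998)].

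Rosiński (2018) develops Cameron–Martin identities for infinitely divisible processes under *random* translations. Our use of the Mecke equation in Section 4.3 is an instance of that idea. Proposition 2 is what converts random translations into deterministic ones.

## 6. Discussion

Overcompleteness alone does not prevent the terms of a stochastic expansion from being identified. In the Gabor model the deciding quantity is the number of terms per unit area. Within the hypotheses of Theorem 1, neither the envelope nor the size of the coefficients affects the threshold. In the wavelet model with $\zeta=0$, by contrast, the number of terms that can be decoded grows linearly with the order $\alpha$ and the decay exponent $\delta$. Opacity is a statement about null sets. It rules out certainty about $\mathcal L_D$, but a large, isolated term may still be estimated accurately.

Several cases remain open. Theorem 2 does not decide the strip $\sigma\le4\pi\tau\le\sigma+3/2$ at $\zeta=0$. Theorem 1(b) does not cover coefficients of fixed modulus, for which the parameter count suggests a larger threshold. The proof of opacity also relies on the random phase, and all our arguments use the analytic structure of the two dictionaries.

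## Appendix: Details of proofs

Here $K\ge1$ denotes random variables that are bounded in probability, uniformly in $T$, and do not depend on $a$ or $z$. We index $c,u,r,\eta$ and $G_k$ by the node $a$.

### A.1. Proof of Lemma 3 for the Gabor model

Put $\Delta_T=\sum_{A_T}(1/\hat a-1/a)$. Then $|\Delta_T|\le C\sum_A|a|^{-3}\le K$. The sums $\sum_{A_T}a^{-2}$ and $\sum_{A_T}a^{-1}$ are centered, with variances $O(1)$ and $O(\log T)$.

On $|z|\le s$,

$$\log G(z)=z\Delta_T-\tfrac12z^2\sum_{A_T}a^{-2}+O\Bigl(\sum_A|a|^{-3}\Bigr),$$

so $B\le K$. On $|z|=3T$ we have $|G|\ge2^N\exp(-3T|\sum_{A_T}1/\hat a|)$, and $N/T^2\to\pi\rho_1$. Hence $\mathcal E_n\to0$ in probability.

*The derivative at a node.* For $s'<|z|<T$, let

$$Z_T(z)=\sum_{b\in A_T}\{\log|1-z/b|+\operatorname{Re}(z/b)\}.$$

Averaging over $\arg b$ gives

$$\mathsf EZ_T(z)=\rho_1\int_{|b|>s'}\log_+|z/b|\,db=\rho_1\pi|z|^2/2-O(\log|z|).$$

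The summand is $O(|z/b|^2)$ for $|b|\ge2|z|$ and $O(|z/b|)$ for $|b|\le|z|/2$, with a logarithmic singularity in between. The second and fourth cumulants are therefore $O(|z|^2\log|z|)$ and $O(|z|^4)$, and the fourth central moment is $O(|z|^4\log^2|z|)$.

Fix $0<2\iota<\pi(\rho_1-1/2)$. For $a\in A_T$, let $Z_a$ be $Z_T(a)$ with the term $b=a$ omitted. By the Mecke equation and Markov's inequality, the expected number of nodes at which $Z_a$ falls more than $M+\iota|a|^2$ below the mean just computed is at most

$$C\int_{|z|>s'}\frac{|z|^4\log^2|z|}{(M+\iota|z|^2)^4}\,dz .$$

This tends to zero as $M\to\infty$, uniformly in $T$. Now

$$|G'(a)|=|a|^{-1}\exp\{1+\operatorname{Re}(a\Delta_T)+Z_a\},\qquad |c_a|\ge C^{-1}e^{-\pi|a|^2/2-C|a|}.$$

Hence for all $a\in A_T$,

$$\frac1{|c_a||G'(a)|^2}\le K\exp\bigl\{-[\pi(\rho_1-\tfrac12)-2\iota]\,|a|^2+K|a|\bigr\}. \tag{9}$$

*The radii.* Each of the following sets of nodes has finite expected size, since $|a|^{-3}$ is integrable at infinity:

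* nodes within $|a|^{-4}$ of another node;
* nodes within $|a|^{-4}$ of a cell boundary;
* nodes with $p(u_a)<|a|^{-3}$.

For the last set, use $\mathsf P(p(u)<t)\le t\cdot\operatorname{area}(\operatorname{supp}p)$. Thus at every node both distances are at least $|a|^{-4}/K$, and $p(u_a)\ge|a|^{-3}/K$. Also, at most $Kt^2$ nodes lie in $|a|\le t$.

We have

$$\frac{G_a'(z)}{G_a(z)}=\Delta_T+\frac1a-z\sum_{b\ne a}\frac1{b^2}+\sum_{b\ne a}\frac{z^2}{b^2(z-b)},$$

with sums over $A_T$. Split the last sum at $|b|=3|a|$. When $|z-a|$ is at most a quarter of the lower bound just obtained for the distances, the whole expression is at most $K|a|^8$ in modulus. So $1/r_a\le K|a|^8$.

Consequently $\eta_a/p(u_a)$ is at most $K|a|^{11}$ times the right side of (9). The sum of these bounds over $A$ is bounded in probability. ∎

### A.2. Proof of Lemma 3 for the wavelet model

Write $y=y(a)=1-|a|$, and let

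$$\Pi(z)=\prod_{b\in A_T}\frac{b-z}{1-\bar bz}.$$

Then $G=e^{\Delta}\Pi/\Pi(0)$, where $\Delta$ is analytic and, on the closed unit disc,

$$|\Delta(z)|\le C\sum_{b\in A}\frac{y(b)^{1+\iota}}{|1-\bar bz|}.$$

Cut the $n$th ring into $2^n$ congruent sectors. Their counts are Poisson with bounded means, so by Borel–Cantelli each is at most $Kn$. The ring then contributes at most $Kn^22^{-n\iota}$ to the last sum. Hence $|\Delta|\le K$, and $|\Delta'(z)|\le K/y(z)$.

Let $M_T(z)=\mathsf E\log|\Pi(z)|$ and $Z(z)=\log|\Pi(z)|-M_T(z)$. Averaging over $\arg b$ gives

$$M_T(z)-M_T(0)=\int_{s'<|b|<T}\log_+|z/b|\,\Lambda(b)\,db .$$

This vanishes for $|z|\le s'$ and equals $(\kappa/2)\log(1/y(z))+O(1)$ for $s'\le|z|\le T$. Its gradient is $O(1/y(z))$ throughout the disc.

The measure $\Lambda(b)\,db$ is invariant under automorphisms of the disc. For $t>-2$, uniformly in $z$ and $T$, we therefore have

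$$\log\mathsf Ee^{tZ(z)}\le\int_{|b|<1}\bigl(|b|^t-1-t\log|b|\bigr)\Lambda(b)\,db<\infty. \tag{10}$$

On $|z|<s'$, the function $\log|\Pi(z)/\Pi(0)|=Z(z)-Z(0)$ is harmonic and has bounded expected $L_1$ norm. Thus $B\le K$. On $|z|=1$ we have $|G|\ge1/(K|\Pi(0)|)$, and $\Pi(0)\to0$ because $\sum_Ay(a)=\infty$. Hence $\mathcal E_n\to0$ in probability.

*The derivative at a node.* Let $\Pi_a$ omit the factor $b=a$, and put $Z_a=\log|\Pi_a(a)|-M_T(a)$. Since $|\Pi'(a)|=|\Pi_a(a)|/(1-|a|^2)$,

$$|G'(a)|\ge K^{-1}y^{-1-\kappa/2}e^{Z_a}. \tag{11}$$

*The radii.* Let $O_a$ be the disc $|z-a|<y/2$, and let $\Pi^{a}$ be the product of the factors of $\Pi$ with $b\notin O_a$. Set

$$W_a=1+\sum_{b\in A_T\cap O_a,\ b\ne a}\frac y{|a-b|}+\frac1{y^2}\int_{O_a}\bigl|\log|\Pi^{a}(z)|-M_T(a)\bigr|\,dz .$$

For a fixed point $a$, the moments of $W_a$ of each order below $2$ are bounded uniformly in $a$ and $T$. Indeed, the sum has a Poisson number of terms, with bounded mean, and each term has bounded moments of those orders. In the integral, $\log|\Pi^a(z)|$ has mean $M_T(a)+O(1)$ and variance at most $\int\log^2|b|\,\Lambda(b)\,db<\infty$.

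Consider $|z-a|\le y/(8W_a)$. Each factor of $\Pi_a$ with $b\in O_a$ has logarithmic derivative at most $2/|z-b|\le4/|a-b|$ in modulus. The gradient estimate for the harmonic function $\log|\Pi^a|$ bounds the logarithmic derivative of $\Pi^a$ by $CW_a/y$. The remaining factors of $G_a$, namely $e^\Delta$ and $(1-\bar az)^{-1}$, contribute at most $K/y$. So $|G_a'/G_a|\le KW_a/y$ there. If $d(a)\le y$ denotes the distance from $a$ to the boundary of its cell, it follows that

$$r_a\ge d(a)/(KW_a). \tag{12}$$

*Summation.* Since $|c_a|\ge y^{\sigma+1}/C$, inequalities (11) and (12) give $\Xi_T\le K\sum_{A_T}S_a$, where

$$S_a=\frac{y^{1+\kappa-\sigma}e^{-2Z_a}W_a}{d(a)\,p(u_a)} .$$

Choose $0<t<2/3$ with $t(\kappa-\sigma-\iota)>1$. Under the Mecke equation, $Z_a$ is distributed as $Z(a)$. Hölder's inequality and (10) give

$$\mathsf E(e^{-2Z_a}W_a)^t\le(\mathsf Ee^{-3tZ_a})^{2/3}(\mathsf EW_a^{3t})^{1/3}\le C .$$

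The mark $u_a$ is independent of these variables, and $\mathsf Ep(u_a)^{-t}=\int p^{1-t}<\infty$. The average of $d(a)^{-t}$ over a cell is at most $Cy^{-t(1+\iota)}$. Therefore

$$\mathsf E\Bigl(\sum_{A_T}S_a\Bigr)^t\le\mathsf E\sum_{A_T}S_a^t\le C\int_0^1y^{t(\kappa-\sigma-\iota)-2}\,dy<\infty,$$

uniformly in $T$. ∎
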